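# The Minimax Problem of Bernstein and Erdős with Prescribed Local Maxima

Claude

*Autonomous unpublished manuscript*

This paper asks which vectors $(\lambda_1,\dots,\lambda_n)$ occur as the local maxima of a Lebesgue function. For Hölder continuous profiles of exponent less than one, the answer is given, up to an additive constant independent of $n$, by the largest eigenvalue of an explicit matrix. For arbitrary nodes on an interval we show that, for some $m$, the $m$th smallest maximum is at most $\frac2\pi\log m+C$, and that any $m$ consecutive maxima have geometric mean at least $\frac2\pi\log m-C$. On the circle, the inequalities of Bernstein and Erdős hold exactly when the maximum is replaced by the geometric mean and the minimum by an exponential mean.

## 1. INTRODUCTION

Kilgore [10] and de Boor and Pinkus [3] confirmed the conjectures of Bernstein [2] and Erdős [6]: the optimal nodes of Lagrange interpolation equalize the local maxima of the Lebesgue function, and for any other nodes the optimal value lies between the smallest and the largest of these maxima. Shi [13] derived such statements for a general minimax problem from two hypotheses; see [9, 12] for later developments. By Theorem 2 of [13], the *differences* of the local maxima can be prescribed at will, and they then determine the maxima themselves. But at what level? The first aim of this paper is to compute this level. The second is to find what can replace the smallest and the largest maximum in the inequalities of Bernstein and Erdős.

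The problem is the following. Let
$$X_n:=\{\mathbf x:\ -1=x_1<x_2<\dots<x_{n+1}=1\},$$
let $\ell_k(\mathbf x;t)$ be the fundamental polynomials, and put
$$\lambda_i(\mathbf x):=\max_{x_i\le t\le x_{i+1}}\sum_{k=1}^{n+1}|\ell_k(\mathbf x;t)|\ \ge 1,\qquad i=1,\dots,n.$$
These numbers are invariant under increasing affine maps, so we also use them for unnormalized nodes. For $\mathbf c\in\mathbb R^n$ let
$$M(\mathbf c):=\min_{\mathbf x\in X_n}\ \max_{1\le i\le n}\,[\lambda_i(\mathbf x)-c_i].$$
By Theorem A below, $\mathbf c$ is the vector of local maxima of some node system if and only if $M(\mathbf c)=0$. The classical case is $\Lambda_n:=M(\mathbf 0)=\frac2\pi\log n+O(1)$ (Erdős [7]; Vértesi [15] found the constant term).

Let $H_n$ be the $n\times n$ matrix with entries $1/(\pi|i-j|)$ off the diagonal and $0$ on it. Let $\tau(\mathbf c)$ be the largest eigenvalue of $H_n-\operatorname{diag}\mathbf c$.

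**THEOREM 1.** *Let $0<\alpha<1$ and $\kappa>0$. There is a constant $C=C(\alpha,\kappa)$ such that, for every $n$ and every $\mathbf c\in\mathbb R^n$ satisfying*
$$|c_i-c_j|\le\kappa|i-j|^\alpha\qquad\text{for all } i,j,\tag{1.1}$$
*we have $|M(\mathbf c)-\tau(\mathbf c)|\le C$.*

The next theorem needs no regularity. We write $\lambda_{(1)}\le\dots\le\lambda_{(n)}$ for the local maxima in increasing order.

**THEOREM 2.** *There is an absolute constant $C$ such that the following hold for all $n$:*

(a) *for each permutation $(r_1,\dots,r_n)$ of $(1,\dots,n)$ there is $\mathbf x\in X_n$ with $\lambda_i(\mathbf x)\le\frac2\pi\log r_i+C$ for all $i$; and for each $\mathbf x\in X_n$ there is an $m$ with*
$$\lambda_{(m)}(\mathbf x)\le\frac2\pi\log m+C;\tag{1.2}$$

(b) *for each $\mathbf x\in X_n$ and each set $J$ of $m$ consecutive indices,*
$$\Big(\prod_{i\in J}\lambda_i(\mathbf x)\Big)^{1/m}\ge\frac2\pi\log m-C.\tag{1.3}$$

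In particular, with another absolute constant,
$$-\frac2\pi\log\Big(\frac1n\sum_{i=1}^n e^{-\pi\lambda_i(\mathbf x)/2}\Big)-C\ \le\ \Lambda_n\ \le\ \Big(\prod_{i=1}^n\lambda_i(\mathbf x)\Big)^{1/n}+C.\tag{1.4}$$

On the circle we obtain inequalities without error terms. Let $N\ge2$, $\theta_1<\dots<\theta_N<\theta_{N+1}:=\theta_1+2\pi$, and
$$\lambda_i^\circ:=\max_{\theta_i\le\theta\le\theta_{i+1}}\sum_{k=1}^N\prod_{j\ne k}\left|\frac{\sin\frac12(\theta-\theta_j)}{\sin\frac12(\theta_k-\theta_j)}\right|,\qquad \Lambda_N^\circ:=\frac1N\sum_{j=1}^N\csc\frac{(2j-1)\pi}{2N}.$$
The $\lambda_i^\circ$ are the local maxima for polynomial interpolation on the unit circle and, when $N$ is odd, for trigonometric interpolation. For equidistant nodes they all equal $\Lambda_N^\circ$.

**THEOREM 3.** *Unless the nodes are equidistant,*
$$-\frac14\log\Big(\frac1N\sum_{i=1}^Ne^{-4\lambda_i^\circ}\Big)<\Lambda_N^\circ<\Big(\prod_{i=1}^N\lambda_i^\circ\Big)^{1/N}.\tag{1.5}$$

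Theorem 3 strengthens the inequalities $\min\lambda_i^\circ<\Lambda_N^\circ<\max\lambda_i^\circ$ of [3–5], and its proof does not use them. The closest results to (1.3) known to us are the logarithmic lower bound of Erdős and Vértesi [8], which holds off a small set but has an unsharp constant, and Tao's bound $\frac2\pi\log n-O(1)$ for the maximum on a fixed subinterval [14, Theorem 1.10(i)]. The latter follows from (1.3), as shown in Section 3.4. We have found no earlier counterpart of Theorem 1 for nonconstant $\mathbf c$, or of (1.2).

Section 3.4 also shows that (1.1) cannot simply be omitted, that (1.2) is best possible up to the value of $C$, and that no power mean of negative order can replace the geometric mean. We do not settle the case $\alpha=1$ of Theorem 1. Nor do we determine the least number that can replace $4$ in (1.5) for all $N$; it is at least $\pi/2$.

Theorems 1 and 2 rely on the following result.

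**THEOREM A** ([3]; see also [13, Theorem 2]). *Let $n\ge2$. The map $\mathbf x\mapsto(\lambda_{i+1}(\mathbf x)-\lambda_i(\mathbf x))_{i=1}^{n-1}$ is a homeomorphism of $X_n$ onto $\mathbb R^{n-1}$. If $\lambda_i(\mathbf u)\le\lambda_i(\mathbf v)$ for all $i$, then $\mathbf u=\mathbf v$.*

Thus for each $\mathbf c$ there is a node system with $\lambda_i=c_i+M(\mathbf c)$ for all $i$, and every $\mathbf x\in X_n$ satisfies
$$\min_i[\lambda_i(\mathbf x)-c_i]\le M(\mathbf c)\le\max_i[\lambda_i(\mathbf x)-c_i].\tag{1.6}$$
For $n=1$ this is trivial. Section 2 contains the lemmas and Section 3 the proofs of the theorems.

## 2. AUXILIARY LEMMAS

In Lemmas 1–3 we put $N=n+1$, $\beta=(1+\alpha)/2$, $\langle m\rangle=1+|m|$, and $\theta_k=(k-\frac12)\pi/N$. Unless stated otherwise, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $\alpha$ and $\kappa$. For $1\le i,k\le N$ define
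$$\rho(i,k):=\begin{cases}N|\cos\theta_i-\cos\theta_k|,&i\ne k,\\ \sin\theta_i,&i=k,\end{cases}\qquad K(i,k):=\frac{\sin\theta_k}{\rho(i,k)}.$$

**LEMMA 1.** *With $d=|i-j|$ we have*
$$K(i,k)\lesssim\langle i-k\rangle^{-1},\qquad K(j,k)\lesssim\langle d\rangle^2K(i,k),\tag{2.1}$$
$$\sum_{l}K(i,l)\langle i-l\rangle^{\alpha-\beta}K(l,k)\lesssim K(i,k),\tag{2.2}$$
$$|K(i,k)-K(j,k)|\lesssim d^\beta\big(K(i,k)\langle i-k\rangle^{-\beta}+K(j,k)\langle j-k\rangle^{-\beta}\big).\tag{2.3}$$
*Moreover, a diagonal similarity takes $K$ to a symmetric matrix $K^s$ with $\|K^s-H_N\|\lesssim1$ in the spectral norm.*

*Proof.* For $\theta,\phi\in[0,\pi]$ we have $|\cos\theta-\cos\phi|=2\sin\frac{|\theta-\phi|}2\sin\frac{\theta+\phi}2$ and $\sin\frac{\theta+\phi}2\asymp\sin\theta+|\theta-\phi|$. Hence
$$\rho(k,i)=\rho(i,k)\asymp\langle i-k\rangle\Big(\sin\theta_i+\frac{|i-k|}N\Big),\qquad \Big|\frac{\partial}{\partial\theta}\log|\cos\theta-\cos\phi|\Big|\lesssim\frac1{|\theta-\phi|}.\tag{2.4}$$
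This gives the first bound in (2.1). Also $\rho(i,k)\lesssim\rho(i,j)+\rho(j,k)$, by the triangle inequality if $i\neq k$ and by (2.4) if $i=k$. Since $\rho(i,j)\lesssim\langle d\rangle^2\sin\theta_j\lesssim\langle d\rangle^2\rho(j,k)$, the second bound follows.

The same quasi-triangle inequality yields, as in the "3G inequality" of potential theory,
$$K(i,l)K(l,k)\lesssim K(i,k)\big(\langle i-l\rangle^{-1}+\langle l-k\rangle^{-1}\big).$$
Summation and Hölder's inequality give (2.2). Inequality (2.3) is trivial if $|i-k|\le2d$. Otherwise (2.4) gives $K(j,k)/K(i,k)=1+O(d/|i-k|)$, which suffices.

Finally, let $K^s(i,k)=\sqrt{\sin\theta_i\sin\theta_k}/\rho(i,k)$. For $i\ne k$,
$$2NK^s(i,k)=\Big(\csc^2\frac{\theta_i-\theta_k}2-\csc^2\frac{\theta_i+\theta_k}2\Big)^{1/2}.$$
So the off-diagonal entries of $K^s-H_N$ are $O\big((i+k)^{-1}+(2N+2-i-k)^{-1}\big)$, and Hilbert's inequality applies. ∎

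For a vector $\mathbf b\in[1,\infty)^N$ write
$$\omega_i(d):=\min(1,d^\beta/b_i)\log(1+d).$$

**LEMMA 2.** *Let $\mathbf b\in[1,\infty)^N$ satisfy (1.1), let $\eta\in\{0,1\}$, and let $\nu$ be a positive vector with $b_i\nu_i=(K\nu)_i+\eta$ for all $i$. Then*
$$\sum_kK(i,k)\langle i-k\rangle^{-\beta}\nu_k\lesssim\nu_i,\tag{2.5}$$
$$|\log(\nu_i/\nu_j)|\lesssim\omega_i(|i-j|).\tag{2.6}$$

*Proof.* Put $W_i=b_i\nu_i$. By (1.1), $1/b_k\lesssim\langle i-k\rangle^\alpha/b_i$. So by (2.1) and (2.2) the left side of (2.5) is
$$\lesssim b_i^{-1}\sum_kK(i,k)\langle i-k\rangle^{\alpha-\beta}\big((K\nu)_k+\eta\big)\lesssim W_i/b_i=\nu_i.$$

Let $d=|i-j|\ge1$. By (2.1) and (1.1), both $\log(W_i/W_j)$ and $\log(b_i/b_j)$ are $O(\log(1+d))$. This proves (2.6) when $d^\beta>\varepsilon b_i$, for any fixed $\varepsilon>0$.

Suppose that $d^\beta\le\varepsilon b_i$, with $\varepsilon$ small. Then $b_j\ge b_i/2$ and $|\log(b_i/b_j)|\lesssim d^\alpha/b_i$. By (2.3) and (2.5),
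$$|W_i-W_j|\lesssim d^\beta(\nu_i+\nu_j)\lesssim(W_i+W_j)\,d^\beta/b_i.$$
For small enough $\varepsilon$ this gives $|\log(W_i/W_j)|\lesssim d^\beta/b_i$. ∎

Let $\boldsymbol\xi=(-\cos\theta_k)_{k=1}^N$ be the Chebyshev nodes. We now displace them by a discrete conjugate function, as the Bernstein–Szegő asymptotics of orthogonal polynomials suggest.

**LEMMA 3.** *For each $C_1>0$ there are $C_2$ and $b_0\ge1$, depending only on $C_1$ and $\beta$, with the following property. If $b_i\ge b_0$ and $|a_i-a_j|\le C_1\omega_i(|i-j|)$ for $1\le i,j\le N$, then there are nodes $x_1<\dots<x_N$ and bijections $t'\mapsto t$ of $[\xi_i,\xi_{i+1}]$ onto $[x_i,x_{i+1}]$ such that*
$$|\ell_k(\mathbf x;t)|=|\ell_k(\boldsymbol\xi;t')|\,e^{a_i-a_k+E},\qquad |E|\le C_2(1/b_i+1/b_k).\tag{2.7}$$

*Proof.* Here implied constants depend on $C_1$ and $\beta$. Extend $a$ and $b$ to $\mathbb Z$ with period $2N$ and with $a_{1-k}=a_k$, $b_{1-k}=b_k$. The hypothesis persists. Sums run over a period, and distances between indices are cyclic.

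Let $\Gamma_{jk}=\frac1{2N}\cot\frac{\theta_j-\theta_k}2$ for $j\not\equiv k$, and $\Gamma_{jj}=0$. The rows of $\Gamma$ sum to zero. The identity $\cot y\cot z=1+\cot(y+z)(\cot y+\cot z)$ gives
$$(\Gamma^2)_{jk}=\frac1{2N}-\frac1{2N^2}\csc^2\frac{\theta_j-\theta_k}2,\qquad j\not\equiv k.$$
Put $u=\Gamma a/\pi$, and let $\bar a$ be the mean of $a$. Since $\sum_d\omega_i(d)d^{-2}\lesssim1/b_i$,
$$\pi(\Gamma u)_i=\sum_k(\Gamma^2)_{ik}(a_k-a_i)=\bar a-a_i+O(1/b_i).\tag{2.8}$$

Next, $\pi(u_j-u_i)=\sum_k(\Gamma_{jk}-\Gamma_{ik})(a_k-a_i)$. Let $d$ be the distance from $i$ to $j$. The indices $k$ within $2d$ of $i$ contribute $O(\omega_i(d)\log(1+d))$. The others contribute $O(\sum_{r>2d}d\,\omega_i(r)r^{-2})=O(\omega_i(d))$. Thus
$$|u_j-u_i|\lesssim\Omega_i(d):=\omega_i(d)\log(1+d).$$
Since $\beta<1$,
$$\Omega_i(d)\lesssim\frac d{b_i},\qquad\sum_{d\ge1}\frac{\Omega_i(d)+\Omega_i(d)^2}{d^2}\lesssim\frac1{b_i}.\tag{2.9}$$

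For large $b_0$ the angles $\phi_k=\theta_k+\pi u_k/N$ therefore increase. They satisfy $\phi_{1-k}=-\phi_k$ and $\phi_{k+2N}=\phi_k+2\pi$, so $0<\phi_1<\dots<\phi_N<\pi$. Let $x_k=-\cos\phi_k$.

For $\theta'=\theta_i+s\pi/N$, $0\le s\le1$, put
$$v=(1-s)u_i+su_{i+1},\qquad\theta=\theta'+\frac{\pi v}N,\qquad R_j(\theta')=\frac{\sin\frac12(\theta-\phi_j)}{\sin\frac12(\theta'-\theta_j)}.$$
For $j\equiv i,i+1$ we have $\log R_j=O(1/b_i)$, with one-sided limits at the endpoints. For any other $j$, at distance $d$ from $i$, we have $|v-u_j|\lesssim\Omega_i(d)$. By (2.9), Taylor's formula applies when $b_0$ is large and gives
$$\log R_j=\frac{\pi(v-u_j)}{2N}\cot\frac{\theta'-\theta_j}2+O\Big(\frac{\Omega_i(d)^2}{d^2}\Big)=\pi\Gamma_{ij}(v-u_j)+O\Big(\frac{\Omega_i(d)+\Omega_i(d)^2}{d^2}\Big).$$
By (2.8) and (2.9) it follows that
$$\log R_j(\theta')=O(1/b_i)\ \text{ for each } j,\qquad\sum_j\log R_j(\theta')=a_i-\bar a+O(1/b_i).$$
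Now let $t'=-\cos\theta'$ and $t=-\cos\theta$. Factoring each difference of cosines, we get
$$\frac{\ell_k(\mathbf x;t)}{\ell_k(\boldsymbol\xi;t')}=\prod_{j\not\equiv k,\,1-k}\frac{R_j(\theta')}{R_j(\theta_k)},$$
and (2.7) follows. ∎

The next lemma is a discrete relative of Beckner's logarithmic uncertainty inequality [1].

**LEMMA 4.** *If $v\in[0,\infty)^n$ has decreasing rearrangement $v^*$, then*
$$v^TH_nv\le\frac2\pi\sum_{m=1}^n(6+\log m)(v_m^*)^2.$$

*Proof.* Write $v=\sum_m\delta_m\mathbf 1_{E_m}$, where the sets $E_m$ are nested, $|E_m|=m$, $\delta_m=v_m^*-v_{m+1}^*$, and $v^*_{n+1}=0$. For $m\le l$,
$$\frac\pi2\,\mathbf 1_{E_m}^TH_n\mathbf 1_{E_l}\le m(1+\log l)\le\log m!+2m+m\sum_{j=m}^l\frac1j.$$
Multiply by $\delta_m\delta_l$ and sum over all ordered pairs, using symmetry. The first two terms give $\sum_j(2+\log j)(v_j^*)^2$. The third gives at most $2\sum_jv_j^*\cdot j^{-1}\sum_{m\le j}v_m^*$, which is at most $4\sum_j(v_j^*)^2$ by Hardy's inequality. ∎

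**LEMMA 5.** *If $\mathbf x\in X_n$ and $J=\{p+1,\dots,p+m\}\subset\{1,\dots,n\}$, then there is $\mathbf z\in X_m$ with $\lambda_j(\mathbf z)\le\lambda_{p+j}(\mathbf x)$ for $j=1,\dots,m$.*

*Proof.* Let $c_i^R=\lambda_i(\mathbf x)$ for $i\in J$ and $c_i^R=\lambda_i(\mathbf x)+R$ otherwise, where $R>0$. Then $1-\lambda_{p+1}(\mathbf x)\le M(\mathbf c^R)\le0$. Take nodes with $\lambda_i=c_i^R+M(\mathbf c^R)$, rescaled so that the intervals indexed by $J$ fill $[-1,1]$.

As $R\to\infty$, all fundamental polynomials stay bounded on $[-1,1]$. Hence they stay bounded, with their derivatives, on each compact set. It follows that the $m+1$ nodes in $[-1,1]$ stay separated. The other nodes tend to $\pm\infty$, because $\lambda_i\to\infty$ for $i\notin J$.

Along a subsequence the inner nodes converge to some $\mathbf z\in X_m$, and their fundamental polynomials converge to those of $\mathbf z$. Since $M(\mathbf c^R)\le0$, this $\mathbf z$ has the required property. ∎

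**LEMMA 6.** *There is an absolute constant $C_3$ such that, with $u_n=1+\log n$, every $\mathbf x\in X_n$ satisfies*
$$\sum_{i=1}^n\log\lambda_i(\mathbf x)+\log\max_i\lambda_i(\mathbf x)\ge n\log\frac{2u_n}\pi-\frac{C_3n}{u_n}.$$

*Proof.* We may assume that $n$ is large. Let $N=n+1$ and $P(t)=\prod_k(t-x_k)$, and let $t_1<\dots<t_n$ be the zeros of $P'$. Put $B_k=1/|P'(x_k)|$ and $S=\sum_kB_k$. With $\|P\|$ the maximum norm on $[-1,1]$,
$$\prod_i|P(t_i)|\prod_kB_k=N^{-N},\qquad S\|P\|\le2\max_i\lambda_i.\tag{2.10}$$
The equality comes from the factorization of $P'$. The inequality holds because $|\ell_k(t)|\ge B_k|P(t)|/2$.

For $1\le d\le N/2$ let $p_d=1/(\pi(d-\frac12)Z)$, where $Z=\frac2\pi u_n+O(1)$ is chosen so that $2\sum p_d=1$. Read node indices modulo $N$. Apply the weighted arithmetic–geometric mean inequality to
$$\lambda_i\ge\sum_k\frac{|P(t_i)|B_k}{|t_i-x_k|},$$
giving weight $p_d$ to the terms $k=i+d$ and $k=i+1-d$. Do the same for $S$, with $i=N$. Each $B_k$ receives total weight one, so (2.10) yields
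$$\sum_i\log\lambda_i+\log S\ge N\log Z-\sum_dp_d\Big(\Sigma_d-2N\log\frac{\pi(d-\frac12)}N\Big),\tag{2.11}$$
where $\Sigma_d=\sum_{i=1}^n\log|(t_i-x_{i+d})(t_i-x_{i+1-d})|$. We claim that
$$\Sigma_d\le2N\log\frac{\pi(d-\frac12)}N+2\log\|P\|+O\Big(d\log\frac Nd\Big).\tag{2.12}$$

The $2(d-1)$ distances in $\Sigma_d$ whose indices wrap around are at most $2$. The other $2(N-d)$ are the lengths of the segments spanning $2d-1$ consecutive gaps of $x_1<t_1<x_2<\dots<x_N$. Each gap lies in at most $2d-1$ of these segments.

Let $z=\cosh(d/N)$, parametrize $[-1,1]$ by $t=-z\cos\psi$, and put $r(\psi)=\log(z\sin\psi)=\frac12\log(z^2-t^2)$. On this range both $|r|$ and the total variation of $r$ are $O(\log(N/d))$. A segment whose node has parameter $\psi$ and whose other end has parameter $\psi'$ has logarithmic length at most
$$\log|\psi-\psi'|+r\Big(\frac{\psi+\psi'}2\Big)\le\log|\psi-\psi'|+r(\psi)+\operatorname{Var}(r;[\psi,\psi']).$$
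Sum this over the segments. By Jensen's inequality the first terms total at most
$$2(N-d)\log\frac{\pi(d-\frac12)}{N-d}=2N\log\frac{\pi(d-\frac12)}N+O\Big(d\log\frac Nd\Big).$$
The variations total $O(d\log(N/d))$. All but $O(d)$ nodes occur exactly twice, so the terms $r(\psi)$ total $\log|P(z)P(-z)|+O(d\log(N/d))$. Bernstein's growth inequality gives $|P(\pm z)|\le e^d\|P\|$, and (2.12) follows.

Since $\sum_dp_d\,d\log(N/d)=O(N/Z)$, the lemma follows from (2.10)–(2.12). ∎

The last lemma concerns the $N\times N$ matrix with entries $S_{ik}=1$ for $k\le i$ and $S_{ik}=-1$ for $k>i$. Mathias [11] showed that its norm as a Schur multiplier is $\Lambda_N^\circ$. We refine this by an entropy term, using a Coulson-type integral and the transfer matrices of a Stieltjes string. For a positive probability vector $p$ let $D(p)=\sum_ip_i\log(Np_i)\ge0$.

**LEMMA 7.** *For positive probability vectors $p,q$, the trace norm of $A=(\sqrt{p_iq_k}\,S_{ik})$ satisfies*
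$$\|A\|_1\le\Lambda_N^\circ-\tfrac14D(p)-\tfrac14D(q),$$
*with strict inequality unless $p$ and $q$ are uniform.*

*Proof.* Since $\int_0^\infty\log(1+s^2\sigma^2)s^{-2}ds=\pi\sigma$ for $\sigma\ge0$,
$$\|A\|_1=\frac1\pi\int_0^\infty\log\det(I+s^2AA^T)\,\frac{ds}{s^2}.$$
Order the columns and rows as column 1, row 1, column 2, row 2, and so on. An $m\times m$ minor of $S$ equals $\pm2^{m-1}$ if its rows and columns alternate in this order. Otherwise it has two equal rows or columns and vanishes. The Cauchy–Binet formula therefore gives
$$\det(I+s^2AA^T)=\frac{2+\operatorname{tr}\Pi}4,\qquad\Pi=\prod_{i=1}^N\begin{pmatrix}1&0\\2sq_i&1\end{pmatrix}\begin{pmatrix}1&2sp_i\\0&1\end{pmatrix}.$$
Each factor has determinant one, and a factor with off-diagonal entry $2a$ has norm $e^{\operatorname{arsinh}a}$. Hence
$$\det(I+s^2AA^T)\le\cosh^2\Phi,\qquad\Phi:=\tfrac12\sum_i(\operatorname{arsinh}sp_i+\operatorname{arsinh}sq_i).$$

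For uniform $p$ and $q$ equality holds, with $\Phi=\Phi_0:=N\operatorname{arsinh}(s/N)$, because each pair of factors then has trace $2\cosh(2\operatorname{arsinh}(s/N))$. In that case $\|A\|_1=\Lambda_N^\circ$, since $S=2(I-U)^{-1}$, where $U$ is the skew-cyclic shift, with eigenvalues $e^{(2j-1)\pi\sqrt{-1}/N}$.

By concavity, $\operatorname{arsinh}s\le\Phi\le\Phi_0$. So
$$\log\cosh\Phi_0-\log\cosh\Phi\ge\frac{s(\Phi_0-\Phi)}{\sqrt{1+s^2}},$$
and consequently
$$\pi(\Lambda_N^\circ-\|A\|_1)\ge2Nh(1/N)-\sum_ih(p_i)-\sum_ih(q_i),\qquad h(y):=\int_0^\infty\frac{\operatorname{arsinh}sy}{s\sqrt{1+s^2}}\,ds.$$
For $0<y<1$,
$$-yh''(y)=\int_0^\infty\frac{r^2\,dr}{(1+r^2)^{3/2}(y^2+r^2)^{1/2}}>\int_0^\infty\frac{r^2\,dr}{(1+r^2)^2}=\frac\pi4.$$
Thus $h(y)+\frac\pi4y\log y$ is strictly concave, and Jensen's inequality completes the proof. ∎

## 3. PROOFS OF THEOREMS

### 3.1. *Proof of Theorem 1*

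Put $c_N=c_n$, and let $\mu$ be the largest eigenvalue of $K-\operatorname{diag}(c_1,\dots,c_N)$. Adjoining this coordinate changes $\tau$ by at most one, because $\tau(\mathbf c)\ge-c_n$ and the last row of $H_N$ has Euclidean norm less than one. By Lemma 1, then, $\mu=\tau(\mathbf c)+O(1)$ and $\mu\ge1-c_i$ for all $i$. It suffices to prove that $M(\mathbf c)=\mu+O(1)$.

Let $C_1-1$ be the constant in (2.6), and take $C_2$ and $b_0$ from Lemma 3. Enlarge $b_0$ so that $b_0\ge2C_2(1+\kappa)$. If $\mathbf b\ge b_0$ satisfies (1.1), then $|C_2/b_i-C_2/b_j|\le\omega_i(|i-j|)$. So for $\nu$ as in Lemma 2, Lemma 3 applies to both sequences
$$a_i^\pm=-\log\nu_i\pm C_2/b_i.$$

We also use the formula
$$|\ell_k(\boldsymbol\xi;-\cos\theta)|=\frac{|\cos N\theta|\sin\theta_k}{N|\cos\theta-\cos\theta_k|}.$$
By (2.4), for $\theta_i\le\theta\le\theta_{i+1}$ this is at most $K(i,k)(1+C/\langle i-k\rangle)$, and at the midpoint it is at least $K(i,k)(1-C/\langle i-k\rangle)$. For $k=i,i+1$ these bounds hold because the left side is bounded and $K(i,k)\asymp1$.

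*Upper bound.* Let $b_i=c_i+\mu+b_0$. By the Perron–Frobenius theorem, $\operatorname{diag}\mathbf b-K$ has a positive inverse. So there is $\nu>0$ with $b_i\nu_i=(K\nu)_i+1$. For the nodes obtained from $a^+$, (2.7) and (2.5) give
$$\lambda_i\le e^{2C_2/b_i}\sum_kK(i,k)\Big(1+\frac C{\langle i-k\rangle}\Big)\frac{\nu_k}{\nu_i}\le e^{2C_2/b_i}(b_i+O(1))=b_i+O(1).$$
Hence $M(\mathbf c)\le\mu+O(1)$.

*Lower bound.* Let $b_i=c_i+\mu$. If $b_i<b_0$ for some $i\le n$, then $M(\mathbf c)\ge1-c_i>\mu-b_0$. Otherwise take the positive eigenvector $\nu$, so that $b_i\nu_i=(K\nu)_i$. For the nodes obtained from $a^-$ we get, for every $i$,
$$\lambda_i\ge e^{-2C_2/b_i}\sum_kK(i,k)\Big(1-\frac C{\langle i-k\rangle}\Big)\frac{\nu_k}{\nu_i}\ge b_i-O(1).$$
The left inequality in (1.6) now gives $M(\mathbf c)\ge\mu-O(1)$. ∎

### 3.2. *Proof of Theorem 2*

(a) Let $c_i=\frac2\pi\log r_i$ and $\tilde c_i=\min_j(c_j+|i-j|^{1/2})$. Then $\tilde{\mathbf c}\le\mathbf c$, and $\tilde{\mathbf c}$ satisfies (1.1) with $\alpha=\frac12$ and $\kappa=1$. For $s\ge0$ and $R=e^{\pi s/2}$,
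$$\#\{i:\tilde c_i\le s\}\le\sum_{1\le r\le R}\Big(1+2\Big(\frac2\pi\log\frac Rr\Big)^2\Big)=O(R).$$
So the $m$th smallest entry of $\tilde{\mathbf c}$ is at least $\frac2\pi\log m-O(1)$. Lemma 4 and the rearrangement inequality give $\tau(\tilde{\mathbf c})\le O(1)$. By Theorem 1,
$$M(\mathbf c)\le M(\tilde{\mathbf c})\le C,$$
which is the first assertion. For the second, let $r_i$ be the rank of $\lambda_i(\mathbf x)$ and apply (1.6).

(b) Let $f(0)=0$ and $f(n)=n\big(\log(2u_n/\pi)-A/u_n\big)$, where $A$ is a large absolute constant. We prove by induction that
$$\sum_{i=1}^n\log\lambda_i(\mathbf x)\ge f(n),\qquad\mathbf x\in X_n.\tag{3.1}$$
Since $e^{f(m)/m}\ge\frac2\pi(u_m-A)$, this and Lemma 5 imply (1.3).

For $1\le m\le n$ we have $m(u_n/u_m-1)=O(n/u_n)$, as one sees by treating $m\le\sqrt n$ and $m>\sqrt n$ separately. Also
$$\frac{f(n)}n-\frac{f(m)}m\le\Big(1+\frac A{u_n}\Big)\Big(\frac{u_n}{u_m}-1\Big).$$
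Hence, whenever $n_1,n_2\ge0$ and $n_1+n_2=n-1$,
$$f(n)-f(n_1)-f(n_2)\le C_4\Big(1+\frac A{u_n}\Big)\frac n{u_n},\tag{3.2}$$
with $C_4$ independent of $A$. Choose $n_0$ with $u_{n_0}\ge4C_4$. Then choose $A\ge\max(4C_4,2C_3)$ so large that $f(n)\le0$ for $n\le n_0$. For these $n$, (3.1) is trivial.

Let $n>n_0$. If $\log\max_i\lambda_i\le An/(2u_n)$, then Lemma 6 gives (3.1). Otherwise remove an index at which $\lambda_i$ is largest. Lemma 5 and the induction hypothesis apply to the two remaining blocks and give
$$\sum_i\log\lambda_i\ge f(n_1)+f(n_2)+\frac{An}{2u_n}\ge f(n),$$
by (3.2). ∎

### 3.3. *Proof of Theorem 3*

Let $T(\theta)=\prod_j2\sin\frac12(\theta-\theta_j)$ and $\theta_{k+N}=\theta_k+2\pi$. The $k$th term of the Lebesgue function is $|T(\theta)|/|2T'(\theta_k)\sin\frac12(\theta-\theta_k)|$.

*The right inequality.* Let $t_i\in(\theta_i,\theta_{i+1})$ be the zeros of $T'$. Comparing extreme Fourier coefficients, we find $|T'(\theta)|=\frac N2\prod_i|2\sin\frac12(\theta-t_i)|$. Therefore
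$$\prod_k|T'(\theta_k)|=(N/2)^N\prod_i|T(t_i)|.$$
For $d=1,\dots,N$ put
$$y_{id}=\tfrac12(\theta_{i+d}-t_i),\qquad\gamma_d=\frac{(2d-1)\pi}{2N},\qquad w_d=\frac1{N\Lambda_N^\circ\sin\gamma_d}.$$
The weights $w_d$ sum to one. Apply the arithmetic–geometric mean inequality at $t_i$, with weight $w_d$ on the term $k=i+d$, and sum over $i$:
$$\sum_i\log\lambda_i^\circ\ge-N\log N-\sum_dw_d\sum_i\log(w_d\sin y_{id}).$$
We have $w_d=w_{N+1-d}$, and the $2N$ numbers $y_{id}$ and $\pi-y_{i,N+1-d}$ $(1\le i\le N)$ have mean $\gamma_d$. Since $\log\sin$ is strictly concave on $(0,\pi)$, the right side is at least
$$-N\log N-N\sum_dw_d\log(w_d\sin\gamma_d)=N\log\Lambda_N^\circ.$$
Equality forces $y_{i1}=\pi-y_{iN}=\gamma_1$ for all $i$, so that the nodes are equidistant.

*The left inequality.* Now let $t_i\in(\theta_i,\theta_{i+1})$ be a point at which $\lambda_i^\circ$ is attained. Such a point exists because the Lebesgue function is at least $1$ everywhere and equals $1$ at the nodes. Put
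$$V(\theta)=\prod_i2\sin\tfrac12(\theta-t_i),\qquad F_i=\Big|\frac{T(t_i)}{V'(t_i)}\Big|,\qquad G_k=\Big|\frac{V(\theta_k)}{T'(\theta_k)}\Big|.$$
The zeros of $T$ and $V$ interlace, so
$$\pm\frac{V(\theta)}{T(\theta)}=\text{const}+\frac12\sum_kG_k\cot\frac{\theta-\theta_k}2.$$
Subtracting the values at $t_i$ and $t_j$, and differentiating at $t_i$, we recover the classical fact that the Cauchy-type matrix
$$Q_{ik}=\frac{\sqrt{F_iG_k}}{2\sin\frac12(t_i-\theta_k)},\qquad 1\le i,k\le N,$$
is orthogonal. Its sign pattern is the matrix $S$ of Lemma 7.

The residues of $1/(TV)$ over a period alternate in sign and sum to zero. Hence, for a suitable $Z>0$, both
$$p_i=\frac Z{|T(t_i)V'(t_i)|}\qquad\text{and}\qquad q_k=\frac Z{|T'(\theta_k)V(\theta_k)|}$$
are probability vectors. The $k$th term of the Lebesgue function at $t_i$ equals $|Q_{ik}|\sqrt{q_k/p_i}$. By Lemma 7,
$$\sum_ip_i\lambda_i^\circ=\sum_{i,k}A_{ik}Q_{ik}\le\|A\|_1\le\Lambda_N^\circ-\tfrac14D(p).$$
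Jensen's inequality now gives
$$\frac1N\sum_ie^{-4\lambda_i^\circ}=\sum_ip_ie^{-4\lambda_i^\circ-\log(Np_i)}\ge\exp\Big(-4\sum_ip_i\lambda_i^\circ-D(p)\Big)\ge e^{-4\Lambda_N^\circ}.$$
If equality holds throughout, then $p$ is uniform and every $\lambda_i^\circ$ equals $\Lambda_N^\circ$. By the first part, the nodes are then equidistant. ∎

### 3.4. *Sharpness and a consequence*

(i) Let $1\le m\le n$. To the optimal nodes in $X_m$ adjoin $R,2R,\dots,(n-m)R$, and let $R\to\infty$. Then $m$ maxima tend to $\Lambda_m$ and the others to $\infty$. So if $d_1\le\dots\le d_n$ and $d_m<\Lambda_m$ for even one $m$, some node system has $\lambda_{(j)}>d_j$ for all $j$. Thus (1.2) is best possible up to $C$.

(ii) Let two adjacent nodes coalesce while the others stay fixed. One maximum tends to $1$ and the others to $\infty$, on the interval or on the circle. An exponential mean of rate $r$ then tends to $1+r^{-1}\log n$, or to $1+r^{-1}\log N$. So no rate $r<\pi/2$ is admissible in (1.4), or in (1.5) for all $N$.

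(iii) Group the nodes into consecutive pairs, leaving at most one node single, and let all pairs coalesce at the same speed at distinct points. The maxima inside the pairs tend to $1$. Every power mean of negative order then stays bounded independently of the degree, so it cannot replace the geometric mean in (1.3)–(1.5). Also, for $\mathbf c=(0,R,0,R,\dots)$ with $R$ large we get $M(\mathbf c)\le2$. The indicator vector of the odd indices shows that $\tau(\mathbf c)\ge\frac1\pi\log n-O(1)$. So (1.1) cannot be omitted from Theorem 1.

(iv) Suppose that $I=[t_0-r,t_0+r]\subset[-1,1]$ contains $m$ of the $n+1$ nodes. If $m\le n$, put $l=\lfloor(n-m)/2\rfloor$ and interpolate the polynomial
$$\Big(1-\frac{(t-t_0)^2}4\Big)^l\prod_{x_k\in I}(t-x_k).$$
At every node its modulus is at most $2^m(1-r^2/4)^l$. Somewhere in $|t-t_0|\le r/2$ its modulus is at least $(r/4)^m(1-r^2/16)^l$. So for fixed $I$ and large $n$, either the Lebesgue function is exponentially large somewhere in $I$, or $m\ge c(I)n$ with $c(I)>0$. In the second case (1.3) shows that even the geometric mean of the local maxima between the nodes in $I$ is at least $\frac2\pi\log n-O_I(1)$. This contains [14, Theorem 1.10(i)].
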